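# Sparse, Equivariant and Near-Linear-Time Differentiable Operators for 0/1 Programs with Few Constraints and Small Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smoothing Bellman's recursion gives differentiable Knapsack operators that cost $O(nC)$ for $n$ items and capacity $C$. With a separable regularizer, they cannot be both sparse and permutation-equivariant. We construct continuously differentiable operators with both properties for every feasible 0/1 program with $m$ linear constraints and integer coefficients bounded by $W$. Each operator is the gradient of a convex function and the mean of a distribution on feasible solutions. The operator, a vector-Jacobian product and a sample are computed exactly in $O(mn\log n)+c(m,W)$ arithmetic operations, square roots included. The trade-off between bias and Euclidean Lipschitz constant is optimal on every instance, up to a factor depending only on $m$ and $W$. These constants are large. For Knapsack, a second construction takes $O(n\log n+W^3\log W)$ operations and loses only a factor $O(W^4\log^2 n)$ in the trade-off. In contrast, computing the Shannon-regularized operator to a given number of bits is $\mathsf W[1]$-hard in $m$, even for $W=1$.

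## 1 Introduction

Models that allocate a budget must choose a subset of items under linear constraints. The best subset is a piecewise constant function of the item scores, so gradient-based training needs a relaxation. Ideally, the relaxation is a mixture of feasible solutions, gives exactly zero weight to uncompetitive items, and ignores the order in which items are listed. It should also vary slowly with the scores and cost little more than the hard problem.

Vivier-Ardisson, Sander, Parmentier and Blondel (2026) obtain Knapsack layers by smoothing each maximum in Bellman's recursion. They prove that Shannon entropy is the only separable regularizer making this recursion equivariant, and that it never gives sparse outputs. Their layers also fill the whole $n\times C$ table. In their Knapsack benchmark, weights are at most 8 and $C$ is half the total weight, so the cost is quadratic in $n$. With $m$ constraints, the table has order $n^{m+1}$. Yet for fixed $m$ and bounded coefficients, the hard problem is solvable in near-linear time.

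Fast solvers exploit the fact that *one* optimal solution lies near a known point. A differentiable layer must account for *all* solutions that influence its output, and tied scores can spread these far apart. Lowering the temperature concentrates them, but makes the Jacobian large.

We resolve this conflict by grouping identical columns and choosing the number of items in each group in binary, **least significant bits first, at geometrically decreasing temperatures**. Low bits are smoothed strongly. High bits are smoothed weakly, but we show that they compete only when the competing outputs are already close in Euclidean norm.

Our contributions are as follows.

- In Section 4.1, we define a family of smoothings whose operators are continuously differentiable, equivariant and sparse, with a sparsity margin independent of $n$ (Proposition 1).
- In Section 4.2, we give a member that costs $O(n\log n)$ for fixed $m$ and $W$, and whose Lipschitz constant is independent of $n$ (Theorem 1). No smoothing has a better trade-off between bias and Lipschitz constant, beyond a factor depending on $m$ and $W$ (Proposition 2).
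- For Knapsack, we give a member with polynomial dependence on $W$ and a running time bound independent of $C$ (Theorem 2).
- In Section 4.3, we show that the Shannon operator admits no comparable high-precision algorithm unless $\mathsf{FPT}=\mathsf W[1]$ (Theorem 3).

All proofs are in Appendix A.

## 2 Background and Related Work

**Selection operators.** Let $n\ge2$, let $A\in\mathbb Z^{m\times n}$ have entries in $[-W,W]$ with $m,W\ge1$, and let $b\in\mathbb Z^m$. Put
$$\mathcal Y=\{y\in\{0,1\}^n: Ay\le b\},\qquad \mathrm{OPT}(\theta)=\max_{y\in\mathcal Y}\langle\theta,y\rangle,\qquad D=\max_{y,y'\in\mathcal Y}\|y-y'\|^2 .$$
We assume $\mathcal Y\ne\emptyset$. Knapsack is the case $m=1$, with weights in $\{1,\dots,W\}$ and $b=C\ge1$. An equality, as in Top-$k$, counts as two inequalities.

Unless bits are mentioned, running times count real arithmetic operations, comparisons, square roots, ordinary integer RAM operations and, for sampling, uniform random draws. They also bound memory.

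**Smoothed dynamic programs.** Mensch and Blondel (2018) introduced regularized recursions on acyclic graphs, their interpretation as random walks, and their differentiation. We use this machinery on different graphs from those of Vivier-Ardisson et al. (2026). In the dense Shannon case, fast polynomial multiplication can replace the recursion, as Tarlow et al. (2012) do for cardinality constraints. For fixed $m$ and $W$, this takes $\tilde O(n^m)$ arithmetic operations.

**Other differentiable layers.** Regularized linear programming gives Top-$k$ layers (Amos et al., 2019), including sparse and everywhere differentiable ones (Sander et al., 2023). We use such a layer inside each group. For general constraints, regularizing the LP relaxation (Wilder et al., 2019) can give outputs outside $\operatorname{conv}\mathcal Y$. SparseMAP (Niculae et al., 2018) projects onto $\operatorname{conv}\mathcal Y$. It is sparse, equivariant and has a dimension-free Lipschitz constant, but it is only piecewise differentiable and is computed by repeated solver calls. Perturbed optimizers (Berthet et al., 2020) are estimated by Monte Carlo.

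**Proximity in integer programming.** Our exchange arguments follow Cook et al. (1986), Hochbaum and Shanthikumar (1990), and Eisenbrand and Weismantel (2020). Polak, Rohwedder and Węgrzycki (2021) solve hard Knapsack in $O(n+W^3)$ time by combining proximity with the grouping and monotone search of Kellerer and Pferschy (2004). Theorem 2 extends that plan from one optimum to all near-optima. Later hard solvers have better dependence on $W$ (Bringmann, 2024; Chen et al., 2026), which we do not match.

Call $h$ *conformal* to $x$ if $h_ix_i>0$ whenever $h_i\ne0$. Throughout, $G=(2mW+1)^m$.

**Fact 1** (Graver, 1975; Eisenbrand, Hunkenschröder and Klein, 2018). *For an integer matrix with $m$ rows and entries in $[-W,W]$, every integer kernel vector $x$ is a sum of integer kernel vectors that are conformal to $x$ and have $\ell_1$ norm at most $G$.*

## 3 Selection as a Problem over Counts

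**Classes.** Let $a_1,\dots,a_d$ be the distinct columns of $A$ in lexicographic order, so $d\le(2W+1)^m$. Class $g$ consists of the $n_g$ items with column $a_g$, and $\theta_g$ is their score vector. The feasible count vectors are
$$\mathcal K=\Big\{k\in\mathbb Z^d:\ 0\le k_g\le n_g,\ \sum_g k_ga_g\le b\Big\}.$$

**A sparse link.** Define
$$\Phi(t)=t_++\tfrac16(1-|t|)_+^3,\qquad \varphi=\Phi',\qquad \psi=\Phi^* .$$
The function $\Phi$ is convex and $C^2$, and $\Phi(t)-\Phi(-t)=t$. The link $\varphi$ is piecewise quadratic and 1-Lipschitz. It equals 0 on $(-\infty,-1]$ and 1 on $[1,\infty)$, and it satisfies
$$\varphi'=\sqrt{2\min(\varphi,1-\varphi)}.\tag{1}$$
The conjugate $\psi$ is continuous and 1-strongly convex on $[0,1]$. Since $\Phi(t)\ge t_+$ with equality at $t=\pm1$,
$$0\le-\psi(x)\le\min(x,1-x).\tag{2}$$

**Selection within a class.** Fix $\gamma>0$. For $0\le r\le n_g$, let
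$$T_g(r)=\max\Big\{\langle\theta_g,\mu\rangle-\gamma\sum_i\psi(\mu_i):\ \mu\in[0,1]^{n_g},\ \sum_i\mu_i=r\Big\},$$
with maximizer $\mu_g(r)$. Let $\mu(k)\in[0,1]^n$ have blocks $\mu_g(k_g)$, and put
$$S(k)=\sum_gT_g(k_g),\qquad S^*=\max_{\mathcal K}S,\qquad E_g(k,k')=\|\mu_g(k_g)-\mu_g(k'_g)\|^2 .$$

**Lemma 1 (Class relaxations).**

1. *$T_g(r)$ is a symmetric convex $C^2$ function of $\theta_g$. Its gradient is $\mu_g(r)$, and its Hessian satisfies $J_g(r)\preceq I/\gamma$.*
2. *$\mu_g(r)$ is coordinatewise nondecreasing in $r$, and $(k_g-k'_g)^2/n_g\le E_g(k,k')\le|k_g-k'_g|$.*
3. *The increment $T_g(r)-T_g(r-1)$ is nonincreasing in $r$ and lies within $\gamma$ of the $r$-th largest score in class $g$.*

Rank each class by decreasing score, and give its item of rank $r$ the modified score $\tilde\theta_i=T_g(r)-T_g(r-1)$. Then $\|\tilde\theta-\theta\|_\infty\le\gamma$. A selection $y$ with counts $k$ has $\langle\tilde\theta,y\rangle\le S(k)$, with equality if it takes the top-ranked items of each class.

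**Lemma 2 (Exchange inequality).** *If $u_g=\alpha_g(k_g-k'_g)$ with $\alpha_g\in[0,1]$, then*
$$S(k-u)+S(k'+u)\ \ge\ S(k)+S(k')+\gamma\sum_g\alpha_g(1-\alpha_g)E_g(k,k').$$
*The inequality also holds for each class separately.*

## 4 Differentiable Operators

### 4.1 Algorithmic smoothing

A *diagram* is a finite acyclic graph with a root, in which each nonterminal node has one or two outgoing edges. Some edges carry a label $(g,r)$ and earn the reward $T_g(r)$. Other edges earn zero. Each root-to-terminal path carries one label per class, and these labels put the paths in bijection with $\mathcal K$.

Each binary node $v$ has a temperature $\eta_v>0$, and we set $\eta_v=0$ elsewhere. The diagram is *admissible* if it depends only on $(a_g,n_g)_{g\le d}$, $b$, $W$ and $\gamma$, and the temperatures along every path sum to at most $\gamma$.

**Definition 1 (Smoothed value and distribution).** Terminals have value 0. For an edge $e$, let $x_e$ be its reward plus the value of its head. A node with a single edge $e$ has value $x_e$. A node with edges $e,e'$ has value
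$$V_v=x_{e'}+\eta_v\Phi(t_v),\qquad t_v=(x_e-x_{e'})/\eta_v,$$
which is symmetric in the two edges. Let $f(\theta)$ be the value of the root.

Walk from the root, taking $e$ with probability $\varphi(t_v)$ at each binary node, and let $K$ be the resulting count vector. In each class, order the items uniformly at random and lay half-open intervals with lengths $\mu_g(K_g)$ end to end from 0. Select the items whose intervals meet $U+\mathbb Z$, with $U$ uniform on $[0,1)$. Let $\pi_\theta$ be the law of the selection.

The last step is the systematic sampling of Madow (1949). It selects exactly $K_g$ items, with marginals $\mu_g(K_g)$.

**Proposition 1 (Equivariance and sparsity).** *Every admissible diagram has the following properties.*

1. *(Differentiability.) $f$ is convex and $C^2$, $\pi_\theta$ is supported on $\mathcal Y$, and $\nabla f(\theta)$ is its mean.*
2. *(Equivariance.) Permuting the columns of $A$ and the entries of $\theta$ together preserves $f$ and permutes $\nabla f$ and $\pi_\theta$ accordingly.*
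3. *(Bias.) $0\le f-\mathrm{OPT}\le2\gamma D$.*
4. *(Sparsity.) If all $y\in\mathcal Y$ with $\langle\theta,y\rangle\ge\mathrm{OPT}(\theta)-(G+3)\gamma$ have the same $i$-th coordinate, then $\partial_if(\theta)$ equals that coordinate.*

Thus an item is decided exactly as soon as the near-optimal solutions agree on it, even while other items remain undecided. This is consistent with the uniqueness theorem of Vivier-Ardisson et al., which concerns the item-by-item recursion.

Call a path, node or count vector *live* at $\theta$ if the walk reaches it with positive probability. A *pruning* is a subgraph containing the root in which every nonterminal node keeps an outgoing edge. It is *safe* at $\theta$ if it contains all live paths.

**Lemma 3 (Live paths).**

1. *If a live path passes through $v$, its reward from $v$ onward is at least $V_v$ minus its total temperature from $v$ onward. No path from $v$ earns more than $V_v$.*
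2. *Let $P(v)$ be the probability of visiting $v$. Let $D_v$ be the maximum of $\|\mu(k)-\mu(k')\|^2$ over live $k,k'$ whose paths contain $v$. Then*
$$\|\nabla^2f(\theta)\|\le\frac1\gamma+\sum_{v\text{ live, binary}}\frac{P(v)D_v}{\eta_v}.$$
3. *A safe pruning does not increase any value, and preserves the values and transition probabilities at live nodes. It gives the same $f(\theta)$, $\nabla f(\theta)$, $\nabla^2f(\theta)$ and $\pi_\theta$.*

So $f$ can be defined on a huge fixed diagram and computed on a small part that depends on $\theta$. To *evaluate the layer* means to compute $f(\theta)$, $\nabla f(\theta)$, the product $\nabla^2f(\theta)z$ for a given $z$, and a sample from $\pi_\theta$, all exactly.

### 4.2 Diagram choice

**General case.** Let $\ell=\lceil\log_2(n+1)\rceil$. The *residue tree* has levels $j=0,\dots,\ell-1$. Level $j$ reveals the bit of weight $2^j$ in each of $k_1,\dots,k_d$, one class after another. Branches with no completion in $\mathcal K$ are omitted. Binary nodes at level $j$ have temperature
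$$\eta_j=\frac{\gamma}{2d}\,2^{-dj}.$$
After the last level, a chain of $d$ labelled edges pays $S(k)$.

**Theorem 1 (Dimension-free smoothing in near-linear time).** *The residue tree is admissible, so it has all the properties in Proposition 1. Moreover, there is a computable constant $c=c(m,W)$ such that:*

1. *$\nabla f$ is $(c/\gamma)$-Lipschitz in the Euclidean norm;*
2. *the layer can be evaluated in $O(mn\log n)+c$ operations, for every $\theta$, $\gamma$ and $b$;*
3. *for rational data, $\nabla f(\theta)$ can be computed to $p$ bits in time $c\cdot(\text{input length}+p)^{O(1)}$.*

One estimate drives both the Lipschitz bound and the running time. Suppose the live counts of class $g$ span a range $R$, and the corresponding vectors $\mu_g$ have squared diameter $E$. We prove that $ER^d$ is bounded in terms of $m$ and $W$. Since $E\ge R^2/n$, the live counts lie in a box with $O(n^{d/(d+2)})$ points. Since class $g$ competes only at temperatures of order at least $\gamma R^{-d}$, it contributes $O(ER^d/\gamma)$ to the Hessian.

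A standard second-difference argument gives the matching lower bound.

**Proposition 2 (Optimality).** *If $0\le F-\mathrm{OPT}\le\beta$ and $\nabla F$ is $L$-Lipschitz, then $\beta L\ge D/8$.*

Theorem 1 attains $\beta L\le2cD$ on every instance.

**Knapsack case.** The *Bellman diagram* has states $(g,s)$ for $0\le g\le d$ and $0\le s\le C$. Its root is $(d,C)$ and its terminals are the states $(0,s)$. From $(g,s)$, a binary tree reveals the $\ell_g=\lceil\log_2(n_g+1)\rceil$ bits of a count $0\le r\le\min(n_g,s/a_g)$. An edge labelled $(g,r)$ then leads to $(g-1,s-ra_g)$. With $H=\sum_g\ell_g$, every binary node has temperature $\eta=\gamma/(WH)$.

**Theorem 2 (Capacity-independent Knapsack layer).** *For Knapsack with weights in $\{1,\dots,W\}$, the Bellman diagram is admissible, so it has all the properties in Proposition 1, with sparsity margin $(2W+4)\gamma$. The Lipschitz constant of $\nabla f$ is at most*
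$$(1+34W^2H^2)/\gamma=O(W^4\log^2n)/\gamma .$$
*The layer can be evaluated in $O\big(n\log n+\min\{nC,\ W^3\log W\}\big)$ operations.*

### 4.3 Comparison with Shannon regularization

The Shannon operator is the mean of the distribution on $\mathcal Y$ proportional to $e^{\langle\theta,y\rangle}$.

**Theorem 3 (Hardness of the Shannon operator).** *Unless $\mathsf{FPT}=\mathsf W[1]$, no algorithm computes the Shannon operator at rational $\theta$ to $p$ bits in time $F(m)\cdot(\text{input length}+p)^{O(1)}$ with $F$ computable. This holds already for $W=1$.*

Compare this with part 3 of Theorem 1. Under this assumption, and at high precision, our sparse equivariant operator is strictly easier to compute than the dense one.

## 5 Layer Integration

**Proposition 3 (Forward and backward passes).** *Given the classes, all values $T_g(r)$ can be computed in $O(n\log n)$ operations. Given also a safe pruning with $N$ nodes, the layer can be evaluated in $O(N+n\log n)$ operations.*

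This covers the three uses considered by Vivier-Ardisson et al. A deterministic layer outputs $\nabla f(\theta)$ and backpropagates $\nabla^2f(\theta)z$. A stochastic layer outputs a feasible sample from $\pi_\theta$ and can use the same product as a surrogate gradient. An output layer uses the convex Fenchel–Young loss $f(\theta)+f^*(y)-\langle\theta,y\rangle$ of Blondel et al. (2020), whose gradient is $\nabla f(\theta)-y$.

## Conclusion and Limitations

For a fixed number of constraints with bounded coefficients, a sparse, equivariant and exactly samplable layer with order-optimal smoothness costs asymptotically no more than sorting the scores.

**Limitations.** The Lipschitz constant we prove for Theorem 1 is $(1+44d^3(8dG)^{d+1})/\gamma$, and the additive constant in its running time is also large. Theorem 2 has polynomial constants, but it covers one constraint and improves on $O(nC)$ only for small weights. Theorem 3 does not exclude Monte Carlo or low-precision estimates of the Shannon operator. We report no experiments.

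## A Proofs

**Notation.** Unmarked norms are Euclidean or spectral. For $k,k'\in\mathcal K$ we write $\Delta=k-k'$.

### A.1 Proof of Lemmas 1 and 2

Fix a class and drop the index $g$. For real $r\in[0,n_g]$, choose $\lambda$ such that the numbers $\varphi((\theta_i-\lambda)/\gamma)$ sum to $r$. The $i$-th number maximizes $(\theta_i-\lambda)x-\gamma\psi(x)$ over $x\in[0,1]$. Hence
$$\mu_i(r)=\varphi\Big(\frac{\theta_i-\lambda}\gamma\Big),\qquad T(r)=r\lambda+\gamma\sum_i\Phi\Big(\frac{\theta_i-\lambda}\gamma\Big),\tag{3}$$
and $\lambda$ is a supergradient at $r$ of the continuous concave function $T$.

**Part 1.** Symmetry and convexity are clear. By strong convexity of $\psi$, the gradient of $T(r)$ in $\theta$ is $\mu(r)$ and is $(1/\gamma)$-Lipschitz.

Put $\sigma_i=\varphi'((\theta_i-\lambda)/\gamma)/\gamma$. By (1), $\sigma$ is a continuous function of $\mu$, hence of $\theta$. Where $\sigma\neq0$, the implicit function theorem gives the Jacobian
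$$J=\operatorname{diag}(\sigma)-\frac{\sigma\sigma^\top}{\sum_i\sigma_i}.\tag{4}$$
Set $J=0$ where $\sigma=0$. Since $0\preceq J\preceq\operatorname{diag}(\sigma)$, the matrix $J$ is continuous and at most $I/\gamma$.

On $\{\sigma=0\}$, the map $\mu$ takes only 0/1 values. The derivative of a Lipschitz map vanishes almost everywhere on each level set. So $\mu$ has derivative $J$ almost everywhere. A Lipschitz map whose derivative agrees almost everywhere with a continuous function is $C^1$.

**Part 2.** The multiplier $\lambda$ decreases as $r$ increases, which gives monotonicity. Thus $\mu(r)-\mu(r')$ has $\ell_1$ norm $|r-r'|$ and entries of absolute value at most 1. This gives the upper bound, and Cauchy–Schwarz gives the lower bound.

**Part 3.** The increments are nonincreasing by concavity. Let $\theta_{(r)}$ be the $r$-th largest score. If $\lambda\le\theta_{(r)}-\gamma$, the mass in (3) is at least $r$. If $\lambda\ge\theta_{(r)}+\gamma$, it is at most $r-1$. So the slope of $T$ on $(r-1,r)$ is within $\gamma$ of $\theta_{(r)}$. Integrate over this interval.

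**Lemma 2.** Let $\mu=\mu_g(k_g)$ and $\mu'=\mu_g(k'_g)$. The points $(1-\alpha_g)\mu+\alpha_g\mu'$ and $\alpha_g\mu+(1-\alpha_g)\mu'$ have masses $k_g-u_g$ and $k'_g+u_g$. Apply $\gamma$-strong concavity of the objective at both points and add. Then sum over $g$. ∎

### A.2 Proof of Lemma 3 (Live paths)

**Part 1.** At a binary node, $V_v$ is nondecreasing in $x_e$ and $x_{e'}$, and
$$\max(x_e,x_{e'})\le V_v\le\max(x_e,x_{e'})+\eta_v/6.\tag{5}$$
If $e$ has positive probability, then $t_v>-1$, so
$$V_v=x_e+\eta_v\Phi(-t_v)\le x_e+\eta_v.\tag{6}$$
Sum (6), or the left inequality of (5), along a path.

**Part 2.** With $q=\varphi(t_v)$ and $\xi_v=\nabla x_e-\nabla x_{e'}$, the chain rule gives
$$\nabla V_v=q\nabla x_e+(1-q)\nabla x_{e'},$$
$$\nabla^2V_v=q\nabla^2x_e+(1-q)\nabla^2x_{e'}+\frac{\varphi'(t_v)}{\eta_v}\xi_v\xi_v^\top .$$
Let $J(k)$ be block diagonal with blocks $J_g(k_g)$. Unrolling the recursion gives
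$$\nabla f=\mathbb E\,\mu(K),\qquad \nabla^2f=\mathbb E\,J(K)+\sum_{v\text{ binary}}P(v)\frac{\varphi'(t_v)}{\eta_v}\xi_v\xi_v^\top.\tag{7}$$

A node contributes only if it is live and both its edges have positive probability. Fix a live prefix ending at such a node. Adding the gradient of the prefix's reward to $\nabla x_e$, or to $\nabla x_{e'}$, gives an average of vectors $\mu(k)$ over live paths through $v$. Hence $\|\xi_v\|^2\le D_v$. Now use $\varphi'\le1$ and Lemma 1.

**Part 3.** No value increases, by monotonicity and (5). For live nodes, argue by induction from the terminals. If all edges of $v$ have positive probability, they are all kept and their values are unchanged. Otherwise one edge $e$ has probability 1, so $x_{e'}\le x_e-\eta_v$ and $V_v=x_e$. Lowering $x_{e'}$ or deleting $e'$ changes neither this value nor the probabilities.

Formula (7) also holds for the pruning. By (1), it depends on the diagram only through the live paths, their temperatures and their transition probabilities. ∎

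### A.3 Proof of Proposition 1 (Equivariance and sparsity)

**Differentiability and equivariance.** Each node applies a convex, nondecreasing $C^2$ function to convex $C^2$ functions. Every sample has counts in $\mathcal K$, so it is feasible. Its mean is $\mathbb E\,\mu(K)=\nabla f$. Permuting items preserves the diagram and every $T_g(r)$, hence the law of $K$. It permutes $\mu(k)$ and the sampling step.

**Bias.** By (2), $\psi(0)=\psi(1)=0$, so $S^*\ge\mathrm{OPT}$. For $k\in\mathcal K$, let $Y,Y'$ be independent feasible samples with mean $\mu=\mu(k)$. By (2),
$$-\sum_i\psi(\mu_i)\le\sum_i2\mu_i(1-\mu_i)=\mathbb E\|Y-Y'\|^2\le D.$$
Thus $S^*\le\mathrm{OPT}+\gamma D$. By (5), $S^*\le f\le S^*+\gamma/6$, which suffices when $D\ge1$. When $D=0$ there is only one path, and $f=S^*$.

**Sparsity.** Let $k$ be live, and let $y$ take the top $k_g$ items of each class. By Lemma 3, $\langle\tilde\theta,y\rangle=S(k)\ge S^*-\gamma$.

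We first claim that for each item $j$, some $y'\in\mathcal Y$ has $y'_j=y_j$ and $\langle\theta,y'\rangle\ge\mathrm{OPT}-(G+1)\gamma$. Let $y^*$ be optimal for $\theta$. If $y^*_j=y_j$, take $y'=y^*$.

Otherwise apply Fact 1 to the matrix $[A\ I]$ and the vector $(y-y^*,-A(y-y^*))$. Let $h$ consist of the first $n$ coordinates of a summand that is nonzero at $j$. Conformality, including in the slack coordinates, shows that $y-h$ and $y^*+h$ belong to $\mathcal Y$. Since $\langle\tilde\theta,y-h\rangle\le S^*$, we have $\langle\tilde\theta,h\rangle\ge-\gamma$. Hence $\langle\theta,h\rangle\ge-(G+1)\gamma$, and $y'=y^*+h$ proves the claim.

Now suppose $\mu_i(k)>0$. We find a solution that contains $i$ and is within $(G+3)\gamma$ of optimal. If $y_i=1$, use the claim with $j=i$. Otherwise let $j$ be the item of rank $k_g$ in the class of $i$. Then $\mu_j(k)<1$, since otherwise the class would have mass above $k_g$. By (3), $\theta_j<\lambda+\gamma$ and $\theta_i>\lambda-\gamma$. Take $y'$ from the claim for $j$. If it omits $i$, replace $j$ by $i$. This preserves feasibility and loses less than $2\gamma$.

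Symmetrically, using the item of rank $k_g+1$, the inequality $\mu_i(k)<1$ yields such a solution omitting $i$. So under the hypothesis, $\mu_i(k)$ equals the common coordinate for every live $k$. Apply (7). ∎

### A.4 Proof of Proposition 3 (Forward and backward passes)

Sort each class, and store prefix sums of $\theta_i^j$ and $z_i\theta_i^j$ for $0\le j\le3$. For any $\lambda$, the points $\lambda-\gamma$, $\lambda$ and $\lambda+\gamma$ cut the sorted class into four intervals. On each interval, $\mu_i$, $\sigma_i$ and the summand in (3) are polynomials in $\theta_i$ of degree at most 3. Their sums and their inner products with $z$ therefore cost $O(\log n)$.

Compute the mass at each of the $3n_g$ breakpoints $\theta_i$ and $\theta_i\pm\gamma$. For each integer $r$, a binary search and one equation of degree at most 2 then give $\lambda$. This yields all $T_g(r)$ and all $\langle\mu_g(r),z_g\rangle$ in $O(n\log n)$ operations.

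Any linear combination over $r$ of the vectors $\mu_g(r)$, or of the vectors $\sigma_g(r)$, costs a further $O(n_g)$. Indeed, we record the changes of polynomial coefficients at interval endpoints and take running sums.

One pass through the pruning computes the values. A second computes $\nu_{g,r}=\Pr(K_g=r)$. Differentiate both passes, with $T_g(r)$ moving at speed $\langle\mu_g(r),z_g\rangle$, to obtain $\dot\nu_{g,r}$ in $O(N)$ operations. Then
$$(\nabla f)_g=\sum_r\nu_{g,r}\mu_g(r),\qquad (\nabla^2f\,z)_g=\sum_r\big(\dot\nu_{g,r}\mu_g(r)+\nu_{g,r}J_g(r)z_g\big).$$
By (4), these require only the linear combinations above and an entrywise product with $z_g$. Sampling takes one walk and $O(n)$ further operations. ∎

### A.5 Proof of Theorem 1 (Dimension-free smoothing in near-linear time)

Put $B=4dG$.

**Lemma 4 (Exchanges that preserve residues).** *Let $k,k'\in\mathcal K$, and let $M\ge1$ be an integer. There is $u\in M\mathbb Z^d$ with $k-u,\,k'+u\in\mathcal K$ and $u_g=\alpha_g\Delta_g$, where $0\le\alpha_g\le\frac12$ for all $g$, and $\alpha_g\ge\frac14$ whenever $|\Delta_g|\ge BM$.*

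*Proof.* Let $\bar A=[a_1\cdots a_d]$. Apply Fact 1 to $[\bar A\ I]$, whose kernel has dimension $d$. By Carathéodory's theorem for cones,
$$(\Delta,-\bar A\Delta)=\sum_i\lambda_ih_i$$
with at most $d$ terms. Here the $\lambda_i\ge0$ are real, and the $h_i$ are conformal integer kernel vectors with $\|h_i\|_1\le G$.

Let $u$ be the first $d$ coordinates of $\sum_iM\lfloor\lambda_i/(2M)\rfloor h_i$. By conformality, each coordinate and each slack of $k-u$ and of $k'+u$ lies between its values at $k$ and $k'$. So both points are feasible. Moreover,
$$|\Delta_g|/2-MdG\le|u_g|\le|\Delta_g|/2 ,$$
which gives the bounds on $\alpha_g$. ∎

Say that $k$ is *$\varepsilon$-optimal modulo $M$* if $S(k)\ge S(k')-\varepsilon$ for all $k'\in\mathcal K\cap(k+M\mathbb Z^d)$. Suppose $k$ and $k'$ are both $\varepsilon$-optimal modulo $M$, possibly in different residue classes. With $u$ from Lemma 4, we have $S(k-u)\le S(k)+\varepsilon$ and $S(k'+u)\le S(k')+\varepsilon$. Lemma 2 then gives $\gamma\sum_g\alpha_g(1-\alpha_g)E_g\le2\varepsilon$. Since $\alpha(1-\alpha)\ge3/16$ on $[\frac14,\frac12]$,
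$$|\Delta_g|\ge BM\quad\Longrightarrow\quad E_g(k,k')\le11\varepsilon/\gamma.\tag{8}$$

**Live vectors are near-optimal at every scale.** The temperatures on a path from level $j$ onward sum to at most
$$d\sum_{i\ge j}\eta_i\le\gamma2^{-dj}.$$
The case $j=0$ gives admissibility. After $j$ levels, the path of $k$ is at a node whose leaves are exactly $\mathcal K\cap(k+2^j\mathbb Z^d)$, and no reward has yet been paid. By Lemma 3, every live $k$ is $\gamma2^{-dj}$-optimal modulo $2^j$, for every $j\ge0$. The same is true of any maximizer $k^*$ of $S$.

**The main estimate.** Let $\mathcal L$ consist of the live vectors and one maximizer $k^*$. Put
$$R_g=\max_{k,k'\in\mathcal L}|k_g-k'_g|,\qquad \bar E_g=\max_{k,k'\in\mathcal L}E_g(k,k').$$
By monotonicity of $\mu_g$, a pair attaining $R_g$ also attains $\bar E_g$.

If $R_g\ge B$, choose $j\ge0$ with $B2^j\le R_g<B2^{j+1}$. Applying (8) to that pair with $M=2^j$ gives
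$$\bar E_g\le11\cdot2^{-dj}\le11(2B/R_g)^d .$$
If $R_g<B$, then $\bar E_g\le R_g<B$ by Lemma 1. In both cases,
$$\bar E_gR_g^d\le\kappa,\qquad\text{where }\kappa=11(2B)^{d+1}.\tag{9}$$
Since $\bar E_g\ge R_g^2/n$, we also have
$$R_g\le(\kappa n)^{1/(d+2)}.\tag{10}$$

**Lipschitz constant.** Two paths through a node $v$ of level $j$ have count vectors congruent modulo $2^j$. If both are live, they agree in every class with $R_g<2^j$. So $D_v\le\sum_{g:R_g\ge2^j}\bar E_g$. The probabilities $P(v)$ at one level sum to at most $d$. Lemma 3 and (9) give
$$\gamma\|\nabla^2f\|\le1+2d^2\sum_g\bar E_g\sum_{j:\,2^j\le R_g}2^{dj}\le1+4d^2\sum_g\bar E_gR_g^d\le1+4d^3\kappa .$$

**Finding a maximizer.** Below, $c_1,c_2,\dots$ depend only on $m$ and $W$. Form the classes and all $T_g(r)$ in $O(mn\log n)$ operations. Replace each $b_i$ by $\min(b_i,nW)$, so that $|b_i|\le nW$. The algorithm of Lenstra (1983) solves integer feasibility in time polynomial in the input length, with a factor depending only on the dimension. It finds a point of $\mathcal K$ in time $c_1(\log n)^{O(1)}$. This point is 0-optimal modulo $2^\ell$, because $2^\ell>n$.

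We now halve the modulus repeatedly, as in the scaling method of Hochbaum and Shanthikumar. Suppose $k$ is 0-optimal modulo $2M$. Among the maximizers of $S$ on $\mathcal K\cap(k+M\mathbb Z^d)$, let $k'$ be closest to $k$ in $\ell_1$. Take $u$ from Lemma 4 with modulus $2M$.

Then $S(k-u)\le S(k)$, so Lemma 2 gives $S(k'+u)\ge S(k')$. The choice of $k'$ forces $u=0$, and hence $\|k-k'\|_\infty<2BM$. Testing $(4B+1)^d$ points therefore finds a point that is 0-optimal modulo $M$. After $\ell$ steps we have a maximizer $k^*$.

**Running time.** Keep the paths of all $k\in\mathcal K$ with $\|k-k^*\|_\infty\le(\kappa n)^{1/(d+2)}$. By (10), this pruning is safe. It can be built in at most
$$c_2\,n^{d/(d+2)}\log n\le n+c_3$$
operations. The search for $k^*$ likewise costs at most $n+c_4$. Apply Proposition 3.

**Bit complexity.** For rational data, each $T_g(r)$ and each entry of $\mu_g(r)$ is an algebraic number of degree at most 2 and polynomial bit size. The search for $k^*$ needs signs of sums of at most $2d$ such numbers. A nonzero sum has degree at most $4^d$, so Liouville's inequality determines its sign from $c_5\cdot(\text{input length})^{O(1)}$ bits. The pruning is therefore found exactly.

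Its depth is $O(d\log n)$. Each node value is 1-Lipschitz in the maximum norm of its inputs, each transition probability is $(2/\eta_j)$-Lipschitz, and $\log(\gamma/\eta_j)=O(d\log n)$. Working with $p+c_6\cdot(\text{input length})^{O(1)}$ bits thus gives $\nabla f$ to $p$ bits. ∎

### A.6 Proof of Proposition 2 (Optimality)

Assume $D>0$. Take $y,y'\in\mathcal Y$ at squared distance $D$, and let $u=(y-y')/\sqrt D$. For $t>0$, we have $\mathrm{OPT}(tu)+\mathrm{OPT}(-tu)\ge t\sqrt D$. Hence
$$t\sqrt D-2\beta\le F(tu)+F(-tu)-2F(0)\le Lt^2 .$$
This forces $L>0$. Take $t=\sqrt D/(2L)$. ∎

### A.7 Proof of Theorem 2 (Capacity-independent Knapsack layer)

The temperatures along a path sum to at most $H\eta=\gamma/W$. So the diagram is admissible, and every live $k$ has $S(k)\ge S^*-\gamma/W$. The full diagram has $O(nC)$ nodes, which gives the bound $O(n\log n+nC)$.

We use a classical pigeonhole fact. Let $\mathcal A,\mathcal B$ be multisets of integers in $\{1,\dots,W\}$ with $|\mathcal A|\ge W$ and $\sum\mathcal A\le\sum\mathcal B$. Then they have nonempty submultisets with equal sums. To see this, match each of the first $W+1$ prefix sums of $\mathcal A$, starting from 0, with the least prefix sum of $\mathcal B$ that is not smaller. The excesses lie in $\{0,\dots,W-1\}$, so two coincide. Subtract the corresponding prefixes.

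**Lemma 5 (All near-optima are close).** *If $k,k'\in\mathcal K$ both have $S$-value at least $S^*-\gamma/W$, then*
$$\|\mu(k)-\mu(k')\|^2\le34W,\qquad\|\Delta\|_1\le12W+\sqrt{22n/W}.$$

*Proof.* Let $\mathcal A$ contain $\lfloor\Delta_g/2\rfloor$ copies of $a_g$ for each $\Delta_g>0$. Let $\mathcal B$ contain $|\Delta_g|$ copies of $a_g$ for each $\Delta_g<0$, together with $\langle a,\Delta\rangle_+$ dummy ones. Then $\sum\mathcal A\le\sum\mathcal B$. Remove submultisets with equal sums until fewer than $W$ elements of $\mathcal A$ remain.

Let $u_g$ be the number of removed copies from class $g$, with the sign of $\Delta_g$. The number of removed dummies is $\langle a,u\rangle$, so $0\le\langle a,u\rangle\le\langle a,\Delta\rangle_+$. Hence $k-u$ and $k'+u$ are feasible. Also,
$$\sum_{\Delta_g>0}(\Delta_g-2u_g)\le2(W-1)+d\le3W .$$

Call a class with $\Delta_g>0$ *good* if $u_g\ge\Delta_g/4$, and *bad* otherwise. The last display gives $\sum_{\rm bad}\Delta_g\le6W$. Lemma 2 gives $\sum_{\rm good}E_g\le11/W$. Repeat the argument with $k$ and $k'$ exchanged to classify the classes with $\Delta_g<0$. In total,
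$$\sum_{\rm bad}|\Delta_g|\le12W,\qquad\sum_{\rm good}E_g\le22/W .$$
For the first claim, use $E_g\le|\Delta_g|$ on bad classes. For the second, use $|\Delta_g|\le\sqrt{n_gE_g}$ and Cauchy–Schwarz on good classes. ∎

**Lipschitz constant.** A path has at most $H\le W\lceil\log_2(n+1)\rceil$ binary nodes. Lemmas 3 and 5 give
$$\|\nabla^2f\|\le1/\gamma+34WH/\eta=(1+34W^2H^2)/\gamma .$$

**Pruning states.** Among items with $\tilde\theta_i>0$, take the longest feasible prefix in decreasing order of the ratio of $\tilde\theta_i$ to weight. Let $\bar k$ be its counts. Some optimal solution for the scores $\tilde\theta$ differs from this prefix in at most $2W$ items (Polak et al., 2021, Lemma 2.1, whose proof allows real scores). The counts of that solution maximize $S$. By Lemma 5, every live $k$ satisfies
$$\|k-\bar k\|_1\le\rho,\qquad\text{where }\rho=14W+\sqrt{22n/W}.$$

Put $R=\lceil W\rho\rceil$ and $s_g=C-\sum_{g'>g}a_{g'}\bar k_{g'}$. Every live state $(g,s)$ has $s$ in the window
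$$I_g=\{s\in\{0,\dots,C\}:|s-s_g|\le R\}.$$

Each $s\in I_g$ has a transition into $I_{g-1}$, namely $r=\min(\bar k_g,\lfloor s/a_g\rfloor)$. This is clear if $r=\bar k_g$. Otherwise $s<a_g\bar k_g$, so $s_{g-1}\le s+R-a_g\bar k_g<R$. Then both $s_{g-1}$ and $s-ra_g$ lie in $[0,R]$. Restricting to the windows is therefore a safe pruning.

**Pruning transitions.** Process $g=1,\dots,d$, writing $V'$ for values in the pruned diagram. At $(g,s)$, keep the transitions into $I_{g-1}$ whose value $T_g(r)+V'(g-1,s-ra_g)$ is within $\varepsilon_g=\ell_g\eta$ of the best such value.

This is safe, by induction on $g$. In the full diagram, a live transition is within $\ell_g\eta$ of the best by (5) and (6). By Lemma 3, the earlier pruning preserves its value and does not raise the others.

**Listing the kept transitions.** Fix $g$ and a residue $s_0$ modulo $a_g$. Index rows by the $i$ with $s_0+ia_g\in I_g$, and columns by the $j$ with $s_0+ja_g\in I_{g-1}$. For $0\le i-j\le n_g$, define
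$$X_{ij}=T_g(i-j)+V'(g-1,s_0+ja_g).$$

Suppose $X_{ij}$ and $X_{i'j'}$ are defined, with $i<i'$ and $j'<j$. Then $X_{ij'}$ and $X_{i'j}$ are defined too. Lemma 2 for class $g$, with the lower bound on $E_g$ from Lemma 1, gives
$$X_{ij'}+X_{i'j}\ge X_{ij}+X_{i'j'}+\frac{\gamma}{n_g}(i'-i)(j-j').\tag{11}$$
So any choice of row maximizers $j^*(i)$ is nondecreasing. Scanning the middle row and recursing on both halves finds them, for all residues together, in $O(R\log R)$ operations. Extend $j^*$ by the first column before the first row, and by the last column after the last row.

If the two entries on the right of (11) are both kept, then $(i'-i)(j-j')\le2\varepsilon_gn_g/\gamma$. Put $t_g=\lceil\sqrt{2\varepsilon_gn_g/\gamma}\,\rceil$. Comparing row $i$ with rows $i\pm t_g$ shows that every kept entry $(i,j)$ satisfies
$$j^*(i-t_g)-t_g\le j\le j^*(i+t_g)+t_g .$$
By telescoping, these intervals have total length $O(t_gR)$ over all rows and residues. We scan them.

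**Running time.** By Cauchy–Schwarz,
$$\sum_gt_g\le d+\sqrt{2H\eta n/\gamma}\le W+\sqrt{2n/W}.$$
The number of scanned transitions is thus
$$O\Big(R\sum_gt_g\Big)=O\Big(W\big(W+\sqrt{n/W}\big)^2\Big)=O(W^3+n).$$
Each kept transition contributes $O(\log n)$ tree nodes. Including the row searches, the pruning is built in $O((n+W^3)\log(nW))=O(n\log n+W^3\log W)$ operations. Apply Proposition 3. ∎

### A.8 Proof of Theorem 3 (Hardness of the Shannon operator)

We use such an algorithm to count the $\tau$-cliques, $\tau\ge3$, of a graph on $\{1,\dots,N\}$ in fixed-parameter time. Deciding whether a $\tau$-clique exists is $\mathsf W[1]$-hard.

**From the operator to the partition function.** Let $Z=\sum_{y\in\mathcal Y}e^{\langle\theta,y\rangle}$. Fix the variables one at a time, each to a value whose computed probability is at least $1/2$. Each conditional distribution is a feasible instance of the same kind, with one column fewer. For the resulting $y$, the product of the conditional probabilities is $e^{\langle\theta,y\rangle}/Z$. So $n$ calls at precision $p\ge3+\log_2n$ give $Z$ with relative error $O(n2^{-p})$.

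**Encoding cliques by counts.** We use the standard Sidon labels $s_v=v+(2N+1)v^2$. The sum $s_u+s_v$ determines $u+v$ and $u^2+v^2$, hence the multiset $\{u,v\}$. Put $Q=2s_N$.

Create a class of $Q$ items for each $i\le\tau$ and for each pair $i<j\le\tau$. Impose $k_{ij}=k_i+k_j$. This instance has $d=\tau+\binom\tau2$, $n=dQ$, $m=\tau(\tau-1)$ and $W=1$, and it contains the zero solution.

Let $\chi_i$ be the indicator of the set of labels. Let $\chi_{ij}$ be the indicator of $\{s_u+s_v:uv\text{ is an edge}\}$. The number of ordered $\tau$-cliques is
$$X=\sum_{k\in\mathcal K}\prod_g\chi_g(k_g).$$

**Realizing the indicators.** For any scores,
$$Z=\sum_{k\in\mathcal K}\prod_g\ [t^{k_g}]\prod_{i\in\text{class }g}(1+e^{\theta_i}t),$$
where $[t^r]$ extracts a coefficient. Put
$$P(t)=\prod_{j=1}^Q(1+jt),\qquad P_g(t)=P(t)+\varepsilon\sum_{r=1}^Q\chi_g(r)t^r,\qquad\varepsilon=\tfrac14(Q+1)^{-Q}.$$

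At the points $x=-(i+\frac12)$ for $i=0,\dots,Q$, the polynomial $x^QP(1/x)=\prod_j(x+j)$ alternates in sign and has absolute value at least $1/4$. Passing to $x^QP_g(1/x)$ changes these values by less than $1/4$. So this monic polynomial has a root between each two consecutive points. Therefore
$$P_g(t)=\prod_{j=1}^Q(1+z_{g,j}t),\qquad z_{g,j}\in(j-\tfrac12,\,j+\tfrac12).$$
Bisection gives the $z_{g,j}$ to any number of bits in polynomial time.

For a set $I$ of classes, let $Z_I$ be the partition function with scores $\log z_{g,j}$ in the classes $g\in I$ and scores $\log j$ in the others. Since $\chi_g(0)=0$, multilinearity gives
$$X=\varepsilon^{-d}\sum_I(-1)^{d-|I|}Z_I .$$

Each $Z_I$ is at most $(Q+2)^n$. So $O(n\log Q)$ bits of relative accuracy determine the integer $X$. Rounding the scores by $\zeta$ changes $\log Z_I$ by at most $n\zeta$, so rational scores with $O(n\log Q)$ bits suffice. Thus $2^dn$ calls compute $X$, each of size and precision polynomial in $N$ and $\tau$, and each with $m=\tau(\tau-1)$. ∎
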